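# Fractional Covers and the Regret of Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Cheung and Tan proved a regret lower bound of order $\sqrt{LT/K}$ for cascading bandits with $L$ items, lists of length $K$ and horizon $T$. Their proof uses $L$ cyclic windows that cover the items uniformly. The minimax regret was later found to be $\tilde\Theta(\sqrt{LT})$. We ask what their ratio $L/K$ measures, and show that it is a fractional cover number.

For any family of $N$ feasible lists with fractional cover number $\rho\ge2$, and any $T\ge\rho$, the minimax regret lies between $c\sqrt{\rho T}$ and $C\sqrt{\rho T\log(eN/\rho)}$. Both bounds are attained. In particular, windows have minimax regret $\Theta(\sqrt{LT/K})$, which the shared-seed algorithm TS-Cascade misses by a factor of at least order $\sqrt K$. When all lists are feasible and $L\ge K^2$, one algorithm has regret $\tilde O(\sqrt{LT})$ on every instance and $\tilde O(\sqrt{LT/K})$ whenever a window is optimal. Our upper bounds rest on an exact simulation of Poisson semi-bandit feedback from clicks.

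## 1. Introduction

A recommender system often cannot display an arbitrary list. It may have to choose a segment of a fixed feed, or one of several curated pages. In a *cascading bandit* (Kveton et al., 2015a), the user reads the displayed list from the top and clicks the first attractive item. The agent must learn which list is most likely to be clicked.

For the standard problem, in which any $K$ of the $L$ items may be displayed, Zhong et al. (2021) proved the lower bound $\Omega(\sqrt{LT/K})$. They arrange the items on a cycle and make one window of $K$ consecutive items slightly more attractive than the rest. Their argument works because every item lies in exactly $K$ of the $L$ windows. Vial et al. (2022) then determined the minimax regret to be $\tilde\Theta(\sqrt{LT})$, so the earlier bound looks merely loose. We ask a different question: *what does $L/K$ count, and when is $\sqrt{LT/K}$ the right answer?*

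**Main Contributions.** First, we show that the fractional cover number $\rho$ of the feasible family acts as its number of arms. Every family of $N$ lists with $\rho\ge2$ has minimax regret $\Omega(\min\{T,\sqrt{\rho T}\})$ and $O(\sqrt{\rho T\log(eN/\rho)})$. Neither bound involves the number of items or the length of the lists.

Second, both bounds are sharp. The lower one is attained by windows and by every family of intervals. The upper one is attained by the cyclic shifts of a perfect difference set, which have the same $L$, $K$, $N$ and $\rho$ as the windows. We also prove that TS-Cascade, restricted to windows, has regret $\Omega(\sqrt{LT\log T})$.

Third, we return to the standard problem and give an algorithm whose regret scales with the description length of the optimal list. For $L\ge K^2$, it matches the lower bounds of Zhong et al. and Vial et al. simultaneously, each on its own instances, up to logarithmic factors.

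| Feasible lists | Reference | Bound |
|---|---|---|
| All $K$-lists | Zhong et al. (2021) | $\Omega(\sqrt{LT/K})$, $\tilde O(\sqrt{KLT})$ |
| All $K$-lists | Vial et al. (2022) | $\tilde\Theta(\sqrt{LT})$ |
| Any family | Liu et al. (2022) | $\tilde O(\sqrt{LT})$ |
| Any family | Theorems 4.1, 7.1 | $\Omega(\sqrt{\rho T})$, $O(\sqrt{\rho T\log(eN/\rho)})$ |
| Windows | Theorem 5.1 | $\Theta(\sqrt{LT/K})$ |
| Shifts of a perfect difference set | Theorems 4.1, 7.1 | $\Theta(\sqrt{LT\log K/K})$ |
| All $K$-lists, $L\ge K^2$, optimum a union of $m$ arcs ($m$ unknown) | Theorem 6.1 | $\tilde O(\sqrt{mLT/K})$ |

*Table 1: Problem-independent bounds. The lower bounds require $T$, and $\rho$ or $L/K$, to be large enough.*

**Literature Review.** Cascading bandits are due to Kveton et al. (2015a) and Combes et al. (2015). General feasible families were introduced by Kveton et al. (2015b) and studied further by Wang and Chen (2017) and Liu et al. (2022). Their bounds all scale with the number of items.

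Fractional covers and their duals appear in bandits with feedback graphs (Buccapatnam et al., 2014; Chen et al., 2021). The fractional covering number of Chen et al. (2024) is a different quantity, in which near-optimal decisions cover models. Erez and Koren (2025) control the variance of semi-bandit estimates by an assumed bound on the total reward. Here the corresponding bound follows from the cover.

We borrow several tools. Agrawal et al. (2019) repeat an assortment until nothing is bought, and we repeat a list until nothing is clicked. Estimating a logarithm from such samples goes back to DeGroot (1959), and the Poisson identity we use comes from random permutations (Shepp and Lloyd, 1966). Section 4 builds on the INF algorithm of Audibert and Bubeck (2009), with its exponent tuned as in Kale (2014) and Eldowa et al. (2023). Ito (2024) proves a lower bound of the same shape as Theorem 7.1(ii) for bandits with expert advice.

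Favouring a simple hypothesis can raise the worst-case regret polynomially (Lattimore, 2015; Marinov and Zimmert, 2021). Section 6 avoids this by testing for a gap before enlarging the class, as Foster et al. (2019) do for linear models. The test subsamples items at several scales, an idea also used by Katz-Samuels and Jamieson (2020).

**Outline.** Section 2 defines the problem and Section 3 gives the reduction to semi-bandit feedback. Sections 4 and 5 treat general families and windows, and Section 6 treats the standard problem. Section 7 contains the lower bounds and Section 8 concludes. Longer proofs are in Appendix B.

## 2. Problem Setup

Let $\mathcal A$ be a family of $N$ subsets of $[L]$, called *lists*, whose union is $[L]$. In round $t$ the agent shows $S_t\in\mathcal A$. Item $i$ is attractive with unknown probability $w(i)$, independently across items and rounds. The agent observes the items up to and including the first attractive one. A round without a click is a *miss*. Our upper bounds hold for any prescribed order within each list, and our lower bounds allow the agent to choose the order.

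For a vector $a$, write $a(S)=\sum_{i\in S}a_i$. Define
$$\lambda_i=-\log(1-w(i)),\qquad \ell(S)=e^{-\lambda(S)},\qquad \Lambda=\max_{S\in\mathcal A}\lambda(S)=\lambda(S^*).$$
Thus $\ell(S)$ is the probability of a miss, and
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[\ell(S_t)-\ell(S^*)\big].$$
The regret of a fixed algorithm is continuous in $w$, so we may assume $w(i)<1$ for all $i$. The horizon is known, and $\mathfrak R(\mathcal A,T)$ denotes the minimax regret.

The *fractional cover number* is the common value of two dual linear programs:
$$\rho=\min\Big\{\sum_S y_S:\ y\ge0,\ \sum_{S\ni i}y_S\ge1\ \ \forall i\Big\}=\max\big\{a([L]):\ a\ge0,\ a(S)\le1\ \ \forall S\big\}.$$
Fix an optimal $y$ and put $\nu=y/\rho$. The two programs give, respectively,
$$\nu_i:=\Pr_{S\sim\nu}[i\in S]\ge1/\rho,\qquad \lambda([L])\le\rho\Lambda. \tag{2.1}$$

The family $\mathcal W$ of *windows* consists of the $L$ cyclic shifts of $\{1,\dots,K\}$. For this family, or any $L$ distinct cyclic shifts of a $K$-set, the choices $y\equiv a\equiv1/K$ show that $\rho=L/K$.

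The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(LT)$.

## 3. The Poisson-Cascade Algorithm

In the *Poisson semi-bandit*, playing $S$ reveals independent counts $X(i)\sim\mathrm{Poi}(\lambda_i)$ for $i\in S$, and costs $\Lambda-\lambda(S)$. We simulate one such step by an *episode*, which shows $S$ repeatedly until the first miss.

For $i\in S$, let $G_i$ be the number of clicks on $i$ in the episode before $i$ is first examined without being clicked. The final round examines every item, so all the $G_i$ are observed. Using fresh independent coins, set
$$X(i)=\sum_{k=1}^{G_i}\mathrm{Bern}(1/k).$$

The reduction takes two subroutines with a common parameter $d\ge1$.

* A *semi-bandit algorithm of rate $d$* has expected cost at most $Ce^{\Lambda/100}\sqrt{dn}$ over any given horizon $n$.
* A *shortlisting procedure of rate $d$* receives $B\ge3$, uses at most $CdB$ episodes, and returns some lists. Call a list *good* if $\ell(S)\le1/B$. The expected number of returned lists that are not good must be at most $2d$. If $\Lambda\ge48\log B$, a good list must be returned with probability at least $1-1/B$.

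The shortlist handles instances where $\Lambda$ is so large that the first guarantee is useless.

**Algorithm 1: Poisson-Cascade.** Set $B=\sqrt{T/d}$. If $B<3$, show any list throughout. Otherwise:

1. Run the shortlisting procedure.
2. Try the returned lists one at a time. Show the current list repeatedly, and abandon it as soon as, for some $m$, its first $m$ showings contain at least $B+2m/B$ misses.
3. If all are abandoned, run the semi-bandit algorithm afresh with horizons $1,2,4,\dots$, using one episode per step.

**Theorem 3.1 (Reduction).** *With subroutines of rate $d$, Poisson-Cascade has regret $O(\sqrt{dT})$ on every instance.*

The proof uses two lemmas.

**Lemma 3.2.** *Given the past and the list $S$, the counts of an episode are independent with $X(i)\sim\mathrm{Poi}(\lambda_i)$. The expected regret of the episode is $1-e^{-(\Lambda-\lambda(S))}\le\Lambda-\lambda(S)$.*

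*Proof.* Give each item an independent sequence of $\mathrm{Bern}(w(i))$ variables, and read one whenever the item is examined. Then $G_i$ is the length of the initial run of ones, so the $G_i$ are independent and geometric. Writing $w=w(i)$, the binomial series gives, for $0\le z\le1$,
$$\mathbb Ez^{X(i)}=\sum_{g\ge0}(1-w)w^g\prod_{k=1}^g\frac{k-1+z}{k}=(1-w)^{1-z}=e^{\lambda_i(z-1)}.$$
The episode has mean length $1/\ell(S)$, and each of its rounds costs $\ell(S)-\ell(S^*)$. ∎

**Lemma 3.3.** *Let $\phi=Ce^{\Lambda/100}\ge1$ be the factor in the semi-bandit guarantee. Over $T$ rounds, Step 3 alone has regret*
$$R\le8\phi\sqrt{dTe^{-\Lambda}}+24\phi^2d.$$

*Proof.* Let $\tau$ be the number of episodes started. The event $\{\tau\ge s\}$ is decided before episode $s$, and the run with horizon $2^j$ begins at episode $2^j$. Lemma 3.2 therefore gives
$$R\le\sum_{j\ge0}\Pr[\tau\ge2^j]\,\phi\sqrt{d2^j}\le4\phi\sqrt{d\,\mathbb E\tau}.$$
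Each completed episode contains a miss, so $\mathbb E\tau\le1+Te^{-\Lambda}+R$. The claim follows from $4\phi\sqrt{dR}\le R/2+8\phi^2d$. ∎

*Proof of Theorem 3.1.* Note that $dB=T/B=\sqrt{dT}$, and that the case $B<3$ is trivial. We bound the regret of Steps 1 and 2 by their expected number of misses. Step 1 has at most $CdB$.

Let $F_m$ count the misses in the first $m$ showings of a good list $S$. Then $2^{F_m}(1+\ell(S))^{-m}$ is a martingale of mean one, and it is at least $2^B$ when $S$ is abandoned. By Ville's inequality, this happens with probability at most $2^{-B}\le1/B$. Hence at most $2d+2$ lists are tried in expectation. Step 2 thus has at most $(B+1)(2d+2)+2T/B$ expected misses.

If $\Lambda\ge48\log B$, Step 3 is reached with probability at most $2/B$ and contributes at most $2T/B$. Otherwise $\phi^2\le CB$ and $\phi e^{-\Lambda/2}\le C$, and Lemma 3.3 bounds its contribution by $C\sqrt{dT}$. ∎

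## 4. The Cover-INF Algorithm

For a general family we mix INF with exploration from the cover. The first inequality in (2.1) bounds the importance weights, and the second bounds their average variance.

**Algorithm 2: Cover-INF, with horizon $n$.** Set
$$h=2+\log\frac N\rho,\quad \kappa=10^{-3},\quad \gamma=\sqrt{\frac{\rho h}n},\quad \eta=\frac{\kappa\gamma}{h\rho^{1-1/h}},\quad M=\frac{\log(1/\gamma)}{2\kappa}.$$
If $\gamma>1/2$, play arbitrarily. Otherwise start with $G\equiv0$ on $\mathcal A$ and repeat:

1. Set $p(S)=(z-\eta G(S))^{-h}$, where $z>\eta\max G$ makes $p$ sum to one.
2. Draw $A\sim(1-\gamma)p+\gamma\nu$, and let $\mu_i=\Pr[i\in A]$.
3. Play $A$, and let $X=\sum_{i\in A}X(i)$.
4. For every $S$, add $\hat g(S)=\mathbf 1\{X\le M\}\sum_{i\in S\cap A}X(i)/\mu_i$ to $G(S)$.

**Theorem 4.1 (Every family).** $\mathfrak R(\mathcal A,T)\le C\sqrt{\rho T\log(eN/\rho)}$.

For singletons this is the optimal $L$-armed rate $\sqrt{LT}$. For all $K$-lists it gives $\sqrt{LT\log(eL/K)}$. Up to logarithms, the lower bounds of Zhong et al. and Vial et al. are therefore the two ends of the range allowed by $\rho=L/K$.

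The theorem follows from Theorem 3.1 and the next two lemmas, which are proved in Appendices B.1 and B.2.

**Lemma 4.2.** *Cover-INF has rate $\rho h$.*

**Lemma 4.3.** *Every family has a shortlisting procedure of rate $\rho h$.*

## 5. The Chain-Elim Algorithm

For windows, Theorem 4.1 leaves a factor $\sqrt{\log K}$, which we now remove. A sequence $A_1,\dots,A_p$ in $\mathcal A$ is a *chain* if $s\mapsto\mathbf 1\{i\in A_s\}$ is monotone for every item $i$. In a chain, $A_s\subseteq A_a\cup A_b$ whenever $a\le s\le b$. Playing two lists thus reveals every list between them.

**Algorithm 3: Chain-Elim, with $m$ chains and horizon $n$.** Set $\beta=\sqrt{n/m}$ and $\epsilon_k=\beta^{1/2}2^{-3k/4}$. Each chain has an active interval, initially the whole chain, and an index, initially $\infty$. Repeatedly choose a chain of largest index and run its next stage $k\in\{0,1,\dots\}$:

1. Play each of the two ends of its active interval $2^k$ times.
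2. Estimate each item in their union by the mean $\hat\lambda_i$ of $2^k$ of these counts, using the first end if the item is in both.
3. Let $f$ be the largest $\hat\lambda(A_s)$ in the active interval, and set the index to $f+\epsilon_k$.
4. Shrink the interval to the smallest one containing all active $s$ with $\hat\lambda(A_s)\ge f-2\epsilon_k$.

**Theorem 5.1 (Windows and intervals).** *If every list is contained in a member of one of $m$ chains, then $\mathfrak R(\mathcal A,T)\le C\sqrt{mT}$. In particular, for $L\ge2K$,*
$$\mathfrak R(\mathcal W,T)=\Theta\big(\min\{T,\sqrt{LT/K}\}\big).$$
*Every family of intervals of $[L]$ with $\rho\ge2$ has minimax regret $\Theta(\min\{T,\sqrt{\rho T}\})$.*

The main step is proved in Appendix B.3.

**Lemma 5.2.** *Under this assumption, Chain-Elim has expected cost at most $C(1+\Lambda)^2\sqrt{mn}$.*

*Proof of Theorem 5.1.* One of the $2m$ end lists of the chains has $\lambda(S)\ge\Lambda/2$. Returning these lists is therefore a shortlisting procedure of rate $m$, and Theorem 3.1 applies.

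If $L\ge2K$, any $K$ consecutive windows form a chain, so $m=\lceil L/K\rceil$ suffices.

For intervals, keep the inclusion-maximal ones and sort them by left endpoint. Their right endpoints are then sorted too. Let $x_1$ be the right endpoint of the first. The intervals containing $x_1$ form a chain. Remove them and repeat, obtaining $x_1<\dots<x_m$.

An interval containing three of these points would strictly contain the first interval of the middle point's chain, contrary to maximality. Putting weight $1/2$ on each point is thus dual feasible, and $m\le2\rho$. The matching lower bounds are Theorem 7.1(i). ∎

We compare this rate with TS-Cascade (Zhong et al., 2021). Suppose item $i$ has been observed $n_t(i)$ times, with empirical mean $\hat w_t(i)$. The algorithm draws a single $Z_t\sim\mathcal N(0,1)$ and forms
$$\theta_t(i)=\hat w_t(i)+Z_t\sigma_t(i),\qquad \sigma_t(i)=\max\Big\{\sqrt{\hat w_t(i)(1-\hat w_t(i))x_t(i)},\ x_t(i)\Big\},$$
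where $x_t(i)=\log(t+1)/(n_t(i)+1)$. Restricted to $\mathcal W$, it shows a window that is optimal for $\theta_t$ clipped to $[0,1]$.

**Proposition 5.3.** *If $L\ge4K$ and $T$ is large enough in terms of $L$, this algorithm has regret at least $c\sqrt{LT\log T}$ on some instance.*

With a shared seed, the $K$ perturbations in a window add up linearly, while its $K$ independent estimation errors grow only by a factor $\sqrt K$. Appendix B.4 gives the proof.

## 6. Adaptation in the standard setting

Now all $K$-subsets are feasible, with $L\ge2K$ and $\rho=L/K$. An agent who is told that some window is optimal can use Theorem 5.1. We show that for $L\ge K^2$ it need not be told.

**Theorem 6.1 (Description length).** *For every distribution $\pi$ on $K$-subsets there is an algorithm such that, for every $w$ and every optimal list $S^*$,*
$$\mathrm{Reg}(T)=\tilde O\left(\sqrt{\Big(\frac LK\,D^*+K\Big)T}\right),\qquad D^*=1+\log\frac1{\pi(S^*)}.$$

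For example, let $\pi$ draw $m$ uniformly from $[K]$, and then draw uniformly among the $K$-sets that are unions of at most $m$ cyclic arcs. There are at most $L^{2m}$ such sets. For $L\ge K^2$, the regret is then $\tilde O(\sqrt{mLT/K})$ whenever $S^*$ consists of $m$ arcs. The case $m=1$ matches Zhong et al., and the case $m=K$, which covers every instance, matches Vial et al.

The reason is that checking a list is cheaper than finding one. Put $\Delta(S)=\ell(S)-\ell(S^*)$ and $\iota=\lceil C\log(LT)\rceil$, with $C$ large. The following lemma is proved in Appendix B.5.

**Lemma 6.2.** *Given $S$ and $\epsilon\ge1/T$, there is a test that, with probability at least $1-T^{-2}$, accepts if $\Delta(S)\le\epsilon$ and rejects if $\Delta(S)\ge24\iota\epsilon$. Its expected regret within the horizon is $\tilde O\big(1+(\rho+K)(\epsilon+\Delta(S))/\epsilon^2\big)$.*

**Algorithm 4: Adaptive-Cascade.** Start with $n=D=1$ and any incumbent list $S_0$. Repeat the following *attempt*:

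1. Run the algorithm of Theorem 4.1 for $n$ rounds on $\{S:\pi(S)\ge e^{1-D}\}\cup\mathcal W\cup\{S_0\}$.
2. Let $S$ be the list shown in a uniformly random one of these rounds. Test it with $\epsilon=C_1\sqrt{\iota(\rho D+K)/n}$.
3. On acceptance, set $S_0=S$ and double $n$. On the $\iota$-th rejection with the current $(n,D)$, double $D$.

*Proof of Theorem 6.1.* We may assume $D^*\le T$. The family in Step 1 has cover number $\rho$ and at most $e^D+L+1$ lists. For $C_1$ large, Theorem 4.1 bounds the regret against its best list by $n\epsilon/2$.

If $D\ge D^*$, the family contains $S^*$, so $\Delta(S)\le\epsilon$ with conditional probability at least $1/2$. At most $T$ attempts start within the horizon. Hence, outside an event of probability $O(1/T)$, every test is correct and $D\le2D^*$ throughout. Attempts that start after the first such failure contribute $O(1)$.

Consider the attempts that start before any failure. They have $n\le T$, and one of $n,D$ doubles at least once every $\iota$ attempts, so there are $\tilde O(1)$ of them. In each, either $n=1$ or the incumbent passed a test at horizon $n/2$. In both cases $\Delta(S_0)=\tilde O(\epsilon)$.

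Conditionally on the past, Step 1 therefore has regret $\tilde O(n\epsilon)$, and $\mathbb E\Delta(S)=\tilde O(\epsilon)$. By Lemma 6.2 the test costs $\tilde O(1+(\rho+K)/\epsilon)=\tilde O(n\epsilon)$. Finally, $n\epsilon=\tilde O(\sqrt{(\rho D^*+K)T})$. ∎

## 7. Lower bounds on regret

**Theorem 7.1 (Problem-independent).**

*(i) If $\rho\ge2$, then $\mathfrak R(\mathcal A,T)\ge\frac1{60}\min\{T,\sqrt{\rho T}\}$.*

*(ii) If $\rho\ge4$, all lists have size $K$, and distinct lists share at most $2K/\rho$ items, then $\mathfrak R(\mathcal A,T)\ge c\min\{T,\sqrt{\rho T\log(eN/\rho)}\}$.*

Part (i) extends the argument of Zhong et al. The new point is that linear programming duality supplies a uniform cover inside every family.

Part (ii) shows that Theorem 4.1 is sharp for all integers $N\ge\rho\ge4$. Take the items to be $[K]\times[\rho]$. Take the lists to be the graphs of the $\rho$ constant maps $[K]\to[\rho]$ and of $N-\rho$ independent uniform maps. The cover number is $\rho$, and the intersection condition holds with probability tending to one as $K\to\infty$.

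There is also a cyclic example. If $K-1\ge4$ is a prime power and $L=K^2-K+1$, some $K$-set has cyclic shifts that pairwise share exactly one item (Singer, 1938). For $T\ge\rho\log K$, these shifts have minimax regret $\Theta(\sqrt{LT\log K/K})$.

### First step: Instances

Let $a$ be dual feasible and $0<\epsilon\le1$. Instance $0$ has $\lambda=a$. For a list $A$ with $a(A)=1$, instance $A$ has $\lambda_i=a_i(1+\epsilon\mathbf 1\{i\in A\})$. In that instance $A$ is optimal, and
$$\ell(S)-\ell(A)\ge e^{-2}\epsilon\,\big(1-a(S\cap A)\big).\tag{7.1}$$

An item's attraction indicator is a function of a $\mathrm{Poi}(\lambda_i)$ variable. The KL divergence between $\mathrm{Poi}(a_i)$ and $\mathrm{Poi}((1+\epsilon)a_i)$ is at most $a_i\epsilon^2/2$ in either direction. Let $P,P'$ be the laws of the history up to a stopping time $\tau\le T$ under instances $0$ and $A$, in either order. The chain rule and data processing give
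$$\mathrm{KL}(P,P')\le\frac{\epsilon^2}2\,\mathbb E_P\sum_{t\le\tau}a(S_t\cap A).\tag{7.2}$$

### Second step: A uniform cover, and part (i)

Take $a$ optimal. By complementary slackness, $a(A)=1$ whenever $\nu(A)>0$, and $\nu_i=1/\rho$ whenever $a_i>0$. Hence every list $S$ satisfies
$$\mathbb E_{A\sim\nu}\,a(S\cap A)=a(S)/\rho\le1/\rho.$$

Let $J_A=T^{-1}\sum_ta(S_t\cap A)\in[0,1]$. Pinsker's inequality and (7.2) give $\mathbb E_AJ_A\le\mathbb E_0J_A+\frac\epsilon2\sqrt{T\,\mathbb E_0J_A}$. Averaging over $A\sim\nu$ and applying Jensen's inequality, we find an $A$ with
$$\mathbb E_AJ_A\le\frac1\rho+\frac\epsilon2\sqrt{T/\rho}.$$
For $\epsilon=\frac12\min\{1,\sqrt{\rho/T}\}$ this is at most $3/4$. By (7.1) the regret is at least $\epsilon T/(4e^2)$, which proves (i).

### Third step: Stopping, and part (ii)

By (i), we may assume $T\ge\rho$ and $H:=\log(N/\rho)\ge3$. Take $a\equiv1/K$, $k=\lceil T/\rho\rceil$ and $\epsilon^2=\min\{1,\rho H/(8T)\}$.

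Let $\mathcal E_A$ be the event that $A$ is shown at least $k$ times. At most $\rho$ of these events occur together, so some $A$ has $P_0(\mathcal E_A)\le e^{-H}$. Stop at the $k$-th showing of this $A$, or at time $T$. By Fact A.2 and (7.2),
$$H\,P_A(\mathcal E_A)-\log2\le\frac{\epsilon^2}2\Big(k+\frac{2T}\rho\Big)\le\frac H4.$$
Thus $P_A(\mathcal E_A)\le1/2$. Outside $\mathcal E_A$, other lists are shown in at least $3T/4$ rounds, and each costs at least $\epsilon/(2e^2)$ by (7.1). This proves (ii). ∎

## 8. Summary and Future work

The ratio $L/K$ in the bound of Zhong et al. is a fractional cover number. When it is at least two, this number determines the minimax regret of any family up to a factor $\sqrt{\log(eN/\rho)}$, and no smaller factor is possible in terms of $N$ and $\rho$. Their bound is exact for windows. For $L\ge K^2$, it is nearly attained on their instances by an algorithm that is also nearly minimax for the standard problem.

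We have not determined whether the term $\sqrt{KT}$ in Theorem 6.1 is necessary. Cover-INF maintains a weight for every list, so it and Algorithm 4 are inefficient for exponentially large families. It is also open whether Thompson sampling with independent Beta samples attains $\tilde O(\sqrt{LT/K})$ on windows for large $T$.

## Appendix A. Useful theorems

**Fact A.1 (Poisson variables).**

(a) If $X$ is the sum of independent $X(i)\sim\mathrm{Poi}(\lambda_i)$, then $\mathbb E[X(i)f(X)]=\lambda_i\,\mathbb Ef(X+1)$ for $f\ge0$.

(b) The fourth central moment of $\mathrm{Poi}(v)$ is $3v^2+v$.

(c) Let $\hat\lambda$ be the mean of $m$ independent $\mathrm{Poi}(\lambda)$ variables, and put $e_m(x)=\sqrt{x\iota/m}+\iota/m$. With probability at least $1-2e^{-\iota/2}$, we have $|\hat\lambda-\lambda|\le e_m(x)$ if $\lambda\le x$, and $\hat\lambda\ge x-e_m(x)$ if $\lambda\ge x$. This is Bernstein's inequality together with stochastic monotonicity in $\lambda$.

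**Fact A.2.** For any event $\mathcal E$, $\mathrm{KL}(P,Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$.

**Fact A.3 (Zhong et al., 2021, Lemma 4.2).** With probability at least $1-3L/(t+1)^3$, every item satisfies
$$|\hat w_t(i)-w(i)|\le4\sqrt{\hat w_t(i)(1-\hat w_t(i))x_t(i)}+24x_t(i)\le28\sigma_t(i).$$
Their proof is a union bound over sample sizes, so it applies to any policy.

## Appendix B. Proofs of main results

### B.1 Proof of Lemma 4.2

If $\gamma>1/2$, the cost is at most $\Lambda n\le2\Lambda\sqrt{\rho hn}$. Otherwise define
$$\Phi(G)=\min_{z>\eta\max G}\Big\{z+\frac1{h-1}\sum_S(z-\eta G(S))^{1-h}\Big\}.$$
The minimizer is the algorithm's $z$. We have $\Phi(G)\ge\eta G(S^*)$ and $\Phi(0)=\frac h{h-1}N^{1/h}\le2e\rho^{1/h}$.

**Size of one update.** Put $u_S=\eta\hat g(S)p(S)^{1/h}$. We have $\sum_{S\ni i}p(S)\le\mu_i/(1-\gamma)\le2\mu_i$, and $\mu_i\ge\gamma/\rho$ by (2.1). Hence $p(S)^{1/h}/\mu_i\le2(\rho/\gamma)^{1-1/h}$ for $i\in S$. It follows that
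$$hu_S\le2\kappa\gamma^{1/h}X\,\mathbf 1\{X\le M\},\qquad u_S\le\gamma^{1/h}\log(\gamma^{-1/h})\le1/e.$$
The old $z$ therefore remains admissible after the update. Also, $(1-u_S)^{-h-1}\le e^{3hu_S}\le e^{6\kappa X}$. Taylor's theorem gives
$$\begin{aligned}\Phi(G+\hat g)-\Phi(G)&\le\sum_Sp(S)^{1-1/h}\,\frac{(1-u_S)^{1-h}-1}{h-1}\\&\le\eta\sum_Sp(S)\hat g(S)+\frac{h\eta^2}2\,e^{6\kappa X}\sum_Sp(S)^{1+1/h}\hat g(S)^2.\end{aligned}$$
The first sum in the last line is at most $X/(1-\gamma)\le(1+2\gamma)X$.

**The variance.** By Cauchy–Schwarz, $\hat g(S)^2\le X\sum_{i\in S\cap A}X(i)/\mu_i^2$. Moreover $\sum_{S\ni i}p(S)^{1+1/h}\le3\mu_i^{1+1/h}$. Let $\psi=\mathbb E[(Y+1)e^{6\kappa(Y+1)}]$ for $Y\sim\mathrm{Poi}(\Lambda)$. Conditionally on the past, Fact A.1(a) and Hölder's inequality give
$$\begin{aligned}\mathbb E\Big[e^{6\kappa X}\sum_Sp(S)^{1+1/h}\hat g(S)^2\Big]&\le3\psi\sum_i\lambda_i\mu_i^{1/h}\\&\le3\psi\,\lambda([L])^{1-1/h}\Big(\sum_i\lambda_i\mu_i\Big)^{1/h}\le3\psi\Lambda\rho^{1-1/h}.\end{aligned}$$
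The last step uses (2.1) and $\sum_i\lambda_i\mu_i=\mathbb E\lambda(A)\le\Lambda$.

**The bias.** Markov's inequality gives $\Pr[Y+1>M]\le e^{-2\kappa M}\psi=\gamma\psi$. By Fact A.1(a), $\mathbb E\hat g(S^*)\ge\Lambda(1-\gamma\psi)$.

Summing over the $n$ steps and dividing by $\eta$ bounds the expected cost by
$$\frac{2e\rho h}{\kappa\gamma}+\gamma n\Lambda\Big(2+\psi+\frac32\kappa\psi\Big)\le\Big(\frac{2e}\kappa+4\Lambda\psi\Big)\sqrt{\rho hn}.$$
Finally, $\psi=e^{6\kappa}(1+\Lambda e^{6\kappa})\exp\{\Lambda(e^{6\kappa}-1)\}$ and $e^{6\kappa}-1<0.007$. Hence $\Lambda\psi\le Ce^{\Lambda/100}$. ∎

### B.2 Proof of Lemma 4.3

Put $b=\log B\ge1$, $n_0=\lceil\rho(h+2b)\rceil$, $k=n_0/\rho$ and $c_i=1/(\rho\nu_i)\le1$. Run $n_0\le C\rho hB$ episodes with independent lists $A_s\sim\nu$. Return every $S$ for which
$$Y(S):=\sum_{s\le n_0}\ \sum_{i\in S\cap A_s}c_iX_s(i)\ge6bk.$$

The variable $\sum_{i\in S\cap A_s}c_i\lambda_i$ lies in $[0,\lambda(S)]$ and has mean $\lambda(S)/\rho$. Using $z^{c_i}-1\le c_i(z-1)$ and then the convexity of the exponential, we obtain, for all $z>0$,
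$$\mathbb Ez^{Y(S)}\le\exp\big\{k\big(e^{(z-1)\lambda(S)}-1\big)\big\}.$$

If $S$ is not good, then $\lambda(S)<b$. Take $z=1+1/b$, for which $\log z\ge1/(2b)$. Then $S$ is returned with probability at most $e^{(e-4)k}\le e^{-h}\le\rho/N$. At most $\rho$ such lists are returned in expectation.

If $\Lambda\ge48b$, then $S^*$ is good. Take $z=1-1/(24b)$, for which $\log(1/z)\le1/(23b)$. Then $S^*$ is omitted with probability at most $\exp\{k(6/23+e^{-2}-1)\}\le e^{-k/2}\le1/B$. ∎

### B.3 Proof of Lemma 5.2

We may assume $\beta\ge1$, since otherwise the cost is at most $\Lambda n\le\Lambda\sqrt{mn}$. Generate the infinite sequence of stages of each chain in advance. For a given chain, let $E_k$ be the largest error $|\hat\lambda(A_s)-\lambda(A_s)|$ over its active interval $[a,b]$ in stage $k$.

As $s$ runs over $[a,b]$, the sets $A_s\cap A_a$ decrease and the sets $A_s\setminus A_a\subseteq A_b$ increase. The error is thus a sum of two partial-sum processes with independent centred increments. Doob's $L^4$ inequality and Fact A.1(b) give
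$$\mathbb EE_k^4\le V4^{-k},\qquad V=152(1+\Lambda)^2.$$

**The optimal chain.** Consider a chain containing an optimal list. If $E_k\le\epsilon_k$, its best active list survives stage $k$, and the new index is at least that list's value. Otherwise, both the new index and the new best active value are at least the old best active value minus $2E_k$. The index of this chain is therefore always at least $\Lambda-\xi$, where
$$\xi=2\sum_kE_k\mathbf 1\{E_k>\epsilon_k\}.$$
Splitting the sum at $2^k=\beta^2$,
$$\mathbb E\xi\le2V\sum_{2^k\le\beta^2}4^{-k}\epsilon_k^{-3}+2V\sum_{2^k>\beta^2}2^{-k/2}\le CV/\beta.$$

**The cost of a stage.** When any chain starts stage $k+1$, its index is at least $\Lambda-\xi$. Each of its two ends therefore costs at most $\xi+x_k$, where $x_k=3\epsilon_k+E_k$ refers to that chain. The stage has at most $2^{k+2}$ steps, and $x\le1/\beta+\min\{x,\beta^3x^4\}$ for all $x\ge0$. The total cost is thus at most
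$$2m\Lambda+n\xi+\frac n\beta+\sum_{\text{chains}}\ \sum_k2^{k+2}\min\{x_k,\beta^3x_k^4\}.$$

For $2^k\le\beta^2$ we have $\epsilon_k\ge2^{-k/2}$, so $\mathbb Ex_k\le CV\epsilon_k$. For $2^k>\beta^2$ we have $\epsilon_k\le2^{-k/2}$, so $\mathbb Ex_k^4\le CV4^{-k}$. Both resulting series are geometric and sum to at most $CV\beta$. The lemma follows from $m\le m\beta=n/\beta=\sqrt{mn}$. ∎

### B.4 Proof of Proposition 5.3

Let $\Delta=\sqrt{L\log T/T}$, which is at most $1/K$ for large $T$. Set $\lambda_1=1/K+\Delta$, and $\lambda_i=1/K$ otherwise. The optimal windows are those containing item 1, and their union $J$ has $2K-1$ items. Every other window costs at least $\Delta/6$. Each variance $v_i=w(i)(1-w(i))$ lies in $[c/K,2/K]$.

On the event of Fact A.3, the empirical variance is within $28\sigma$ of $v$, where we suppress $t$ and $i$. Since $\sigma\ge x$, this gives $\sigma^2\ge vx-28\sigma^2$. Also, either $\sigma=x$ or $\sigma^2\le vx+28\sigma x$. Hence
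$$c\sqrt{x/K}\le\sigma\le\sqrt{2x/K}+28x.\tag{B.1}$$

Let $p=\Pr[29\le Z_t\le30]$, and let $\delta\le1/2$ be a small absolute constant. Suppose that $\mathrm{Reg}(T)\le p\delta T\Delta/24$. The number $Q$ of suboptimal rounds then satisfies $\mathbb EQ\le p\delta T/4$ and $\Pr[Q>\delta T]\le p/4$.

Call $t\in(T/2,T]$ *typical* if the event of Fact A.3 holds, $Z_t\in[29,30]$, $Q\le\delta T$, and $S_t$ is optimal. For large $T$, the expected number of typical rounds is at least $pT/8$. In such a round, $\sigma_t(i)\le\theta_t(i)-w(i)\le58\sigma_t(i)$ for all $i$.

At least $L/(4K)$ disjoint windows avoid $J$. In a typical round their items have at most $K\delta T$ observations in total. One of them, $S$, therefore has an average value of $n_t(i)+1$ of at most $5K\delta T/L$. By (B.1) and Jensen's inequality, $\sum_{i\in S}\sigma_t(i)\ge c_1\Delta/\sqrt\delta$ for an absolute $c_1>0$.

The algorithm prefers $S_t$ to $S$. Comparing their sampled miss probabilities, and using $(1-w-\sigma)^+\le(1-w)e^{-\sigma}$, gives
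$$e^{-1-\Delta}-58\sum_{i\in S_t}\sigma_t(i)\le e^{-1-c_1\Delta/\sqrt\delta}.$$
For $\delta\le c_1^2/4$ and large $T$, it follows that $\sum_{i\in S_t}\sigma_t(i)\ge c\Delta/\sqrt\delta$. The sum of this quantity over typical rounds has expectation at least $cp\sqrt{LT\log T/\delta}$.

On the other hand, each displayed item is examined with conditional probability at least $e^{-2}$. By (B.1), the same expectation is at most
$$e^2|J|\sum_{n=1}^T\Big(\sqrt{\frac{2\log(T+1)}{Kn}}+\frac{28\log(T+1)}n\Big)\le C\sqrt{KT\log T}$$
for large $T$. Since $L\ge K$, this is a contradiction for a sufficiently small absolute $\delta$. ∎

### B.5 Proof of Lemma 6.2

If $\epsilon\ge1$, accept at once. Otherwise the test relies on polynomially many (in $LT$) instances of Chernoff's bound and Fact A.1(c). By the choice of $\iota$, they all hold with probability at least $1-T^{-2}$. Rounds after the first violation contribute at most $1$ to the expected regret. We therefore assume below that no violation has occurred so far.

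**Passing to rates.** Show $S$ for $\lceil\iota/\epsilon\rceil$ rounds. Its miss frequency $\hat\ell$ satisfies $|\hat\ell-\ell|\le(\ell+\epsilon)/4$, where $\ell=\ell(S)$. Accept if $\hat\ell\le4\epsilon$, in which case $\Delta(S)\le\ell<6\epsilon$.

Otherwise $\ell\ge3\epsilon$, so $\lambda(S)\le\iota$. The number $\zeta=2\epsilon/\hat\ell\le1/2$ then lies in $[3\epsilon/(2\ell),\,3\epsilon/\ell]$. Put $g=\Lambda-\lambda(S)$, so that $\Delta(S)=\ell(1-e^{-g})$. If $\Delta(S)\le\epsilon$, then $g\le\zeta$. If $\Delta(S)\ge24\iota\epsilon$, then $g\ge8\iota\zeta$. It suffices to distinguish these two cases.

Let $u_1\le\dots\le u_K$ be the rates inside $S$, and $v_1\ge v_2\ge\cdots$ those outside. Then
$$g=\sum_{j\le K}(v_j-u_j)^+,$$
and the terms are nonincreasing. Let $j$ range over the powers of two up to $\lceil K/2\rceil$, and write $\delta=\zeta/j$. Grouping the terms dyadically gives $g\le\iota\max_j j(v_j-u_j)^+$. Consequently:

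* If $g\le\zeta$, then for every $j$, fewer than $j/4$ outside items have rate above $u_j+4\delta$.
* If $g\ge8\iota\zeta$, then for some $j$, at least $j$ outside items have rate at least $u_j+8\delta$.

**Inside items.** For $j\le\lceil K/2\rceil$ we have $u_j\le\bar u:=2\iota/K$. Run $\lceil9\iota^2K/\zeta^2\rceil$ episodes of $S$. By Fact A.1(c), rates up to $2\bar u$ are estimated within $\zeta/K$, and larger rates have estimates above $\bar u+\zeta/K$.

The $j$-th smallest estimate $\hat u_j$ is therefore within $\zeta/K\le\delta$ of $u_j$. The $j$ items with the smallest estimates have rates at most $u_j+2\zeta/K$.

**Outside items.** For each $j$, select each outside item independently with probability $p=\min\{1,\iota/j\}$. At most $2\iota L/j$ are selected. Put $x=\hat u_j+6\delta\in[u_j+5\delta,\,u_j+7\delta]$.

Collect fresh counts of each selected item. Discard it once the mean of its first $m$ counts falls below $x-e_m(x)$. Flag it if it survives the first $m$ with $2e_m(x)<\delta$. Items of rate at least $x$ are flagged, and those of rate at most $x-\delta$ are discarded. Item $i$ needs
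$$m_i\le\frac{C\iota x}{\max\{\delta,\,x-\lambda_i\}^2}$$
counts. Reject if at least $pj/2$ items are flagged for some $j$, and accept otherwise. The two cases above show that this decision is correct. This is immediate when $p=1$, and follows from Chernoff's bound when $pj=\iota$.

**Collecting the counts.** Process the selected items in batches of size $s$. In each episode, the undecided items of the batch replace distinct items among the $s$ members of $S$ with the smallest estimates. If $S'$ is the resulting list, call $(\lambda(S)-\lambda(S'))^+$ the *loss* of the episode.

If $\delta\le\bar u$, take $s=j$. Displaced items have rates at most $x\le8\bar u$, so item $i$ causes loss at most $m_i(x-\lambda_i)^+\le C\iota\bar u/\delta$. There are at most $1+2\iota L/j^2$ batches, each with $\tilde O(j^2/(K\zeta^2))$ episodes.

If $\delta>\bar u$, take $s=\lceil K/2\rceil$. Now $x\le8\delta$, so $m_i\le C\iota/\delta$. Displaced items have rates at most $2\bar u$, so item $i$ again causes loss at most $C\iota\bar u/\delta$. There are at most $1+4\iota\rho/j$ batches, each with $\tilde O(j/\zeta)$ episodes.

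Summing over items and over $j$, the total loss is $\tilde O(\rho/\zeta)$. Including the episodes of $S$ itself, there are $\tilde O((\rho+K)/\zeta^2)$ episodes. By Lemma 3.2 and the subadditivity of $t\mapsto1-e^{-t}$ on $[0,\infty)$, each has conditional expected regret at most $\Delta(S)/\ell$ plus its loss. Since $\zeta\ge\epsilon/\ell$, the expected regret of the test is
$$\tilde O\Big(1+\frac{\Delta(S)}\epsilon+\frac{(\rho+K)\Delta(S)}{\epsilon^2}+\frac\rho\epsilon\Big),$$
as claimed. ∎
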